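\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\LOCAL}{\textsc{Local}}
\newcommand{\DLC}{\textup{D1LC}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pal}{\Psi}
\newcommand{\Exp}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\cred}{cr}

\title{Distributed List Coloring Below Degree+1\\ in $\poly(\log\log n)$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halld\'orsson, Kuhn, Nolin, and Tonoyan showed that a graph can be list-colored in $\poly(\log\log n)$ randomized rounds of the \LOCAL{} model when each node $v$ has a palette of $d_v+1$ colors, one more than its degree. We show that $\poly(\log\log n)$ rounds still suffice for palettes that are too short for greedy coloring. For a small absolute constant $\eps>0$, it is enough that each node $v$ has
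\[ (1-\eps)(d_v+1)+\eps\,\omega_v \]
colors, where $\omega_v$ is the size of the largest clique containing $v$. Nothing is assumed about the degrees or the cliques. This is the local form of Reed's bound, and $\Omega(\log\log n)$ rounds are necessary for it. If $d_v+1-\omega_v\ge\log^{11}n$ at every node, we need only $O(\log^* n)$ rounds.

The main tool is an algorithm that finds an outcome of a random color trial in which many Lipschitz statistics are all close to their expectations. It requires that each individual choice has small total influence on the statistics. It applies even when they deviate with constant probability and depend on nodes of unbounded degree.
\end{abstract}

\tableofcontents

\section{Introduction and Related Work}

In distributed list coloring, each node $v$ of an $n$-node graph $G=(V,E)$ holds a palette $\pal_v$ and must choose a color from it that no neighbor chooses. We work in the \LOCAL{} model~\cite{Lin92}. Nodes have $O(\log n)$-bit identifiers, know $n$, and exchange messages with their neighbors in synchronous rounds. Message size and local computation are unrestricted. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $n^{-c}$, for a constant $c$ of our choice. We write $d_v$ for the degree of $v$ and $\Delta$ for the maximum degree.

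\paragraph{Coloring at the greedy bound.}
The shattering method~\cite{Beck91,BEPS16} and almost-clique decompositions~\cite{Reed98,HSS18} led to the $(\Delta+1)$-coloring algorithm of Chang, Li, and Pettie~\cite{CLP20}, which takes $\poly(\log\log n)$ rounds when combined with~\cite{RG20}. Halld\'orsson, Kuhn, Nolin, and Tonoyan~\cite{HKNT22} replaced the global bound by a local one. They solved $(\deg+1)$-list-coloring (\DLC), where $|\pal_v|\ge d_v+1$, in $O(\log^3\log n)$ rounds, and in $O(\log^*n)$ rounds when all degrees are at least $\log^7n$. The exponent $3$ has since been lowered~\cite{GG24}, and $\Omega(\sqrt{\log\log n/\log\log\log n})$ rounds are now known to be necessary~\cite{BBd26}.

\paragraph{Fewer than $\Delta+1$ colors.}
Reed~\cite{Reed98} proved that $\lceil(1-\eps)(\Delta+1)+\eps\omega\rceil$ colors suffice for graphs of clique number $\omega$, for some $\eps>0$. He conjectured this for $\eps=1/2$. Delcourt and Postle~\cite{DP17} proved a list version of his theorem for large $\Delta$.

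Several distributed algorithms go below $\Delta+1$. For large $\Delta$ and $\Omega(\log\Delta)\le k\le\Delta/100$, Bamas and Esperet~\cite{BE19} color graphs of clique number at most $\Delta-k$ with $\Delta-\Omega(k)$ colors in $O(\log n/\log\log n)$ rounds. One can save $\Omega(\Delta/\omega)$ colors in $O(\log^*n)$ rounds if $\Delta/\omega\ge\log^{1+\Omega(1)}n$~\cite{HNT21}. There are $\poly(\log\log n)$-round algorithms for Brooks' theorem~\cite{FHM23}, and for $(\Delta-k)$-coloring graphs that admit such a coloring, when $\Delta$ is large and $k$ is at most about $\sqrt\Delta$~\cite{FHJM26}. For triangle-free graphs, see~\cite{DZ26}. All these results measure the palettes against the maximum degree.

\paragraph{From Reed's bound to local palettes.}
Let $\omega_v$ be the size of the largest clique containing $v$. The natural common strengthening of \DLC{} and Reed's bound is the condition
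\begin{equation}\label{eq:reed}
 |\pal_v|\ \ge\ (1-\eps)(d_v+1)+\eps\,\omega_v\qquad\text{for all }v\in V .
\end{equation}
Kelly and Postle~\cite{KP20} conjectured that \eqref{eq:reed} with $\eps=1/2$ guarantees a coloring. They proved this for $\eps=1/330$, provided that $\Delta$ is large and $|\pal_v|\ge\omega_v+\log^{10}\Delta$ at every node. The proviso excludes nodes of small degree and nodes whose neighborhood is nearly a clique. Their proof applies the Lov\'asz Local Lemma (LLL) and then colors the nodes one by one in order of palette size. We are not aware of a sublogarithmic distributed algorithm for \eqref{eq:reed}, even under their proviso.

\subsection{Our Contributions}

We show that the condition $|\pal_v|\ge d_v+1$ of~\cite{HKNT22} can be relaxed to \eqref{eq:reed} in every graph.

\begin{theorem}\label{thm:main}
There are an absolute constant $\eps>0$ and a randomized \LOCAL{} algorithm that, w.h.p., colors every $n$-node graph from palettes satisfying \eqref{eq:reed} in $\poly(\log\log n)$ rounds.
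\end{theorem}

The nodes need to know neither $\Delta$ nor $\omega_v$. The proof does not assume that a coloring exists, so it also establishes existence without the proviso of~\cite{KP20}, for a much smaller $\eps$. We have not optimized $\eps$ or the exponent of $\log\log n$.

The derandomization theorem for locally checkable problems~\cite{GHK18,RG20} gives the following.

\begin{corollary}\label{cor:det}
With the same $\eps$, palettes satisfying \eqref{eq:reed} can be handled deterministically in $\poly(\log n)$ rounds. In particular, if all nodes are given an integer $q\ge(1-\eps)(\Delta+1)+\eps\omega$, they can compute a $q$-coloring in $\poly(\log\log n)$ randomized or $\poly(\log n)$ deterministic rounds.
\end{corollary}

Both bounds are optimal up to their exponents. For constant $\Delta\ge1+1/\eps$, condition \eqref{eq:reed} covers $\Delta$-coloring of trees and of graphs of high girth. That problem needs $\Omega(\log\log n)$ randomized and $\Omega(\log n)$ deterministic rounds~\cite{BFH16,CKP19}. The randomized lower bound no longer applies when every neighborhood is far from a clique.

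\begin{theorem}\label{thm:fast}
With the same $\eps$, if \eqref{eq:reed} holds and $d_v+1-\omega_v\ge\log^{11}n$ for every node $v$, then a coloring can be computed w.h.p.\ in $O(\log^*n)$ rounds of \LOCAL.
\end{theorem}

\paragraph{Balanced trials.}
The main tool, Theorem~\ref{thm:trial}, is not specific to coloring. Consider a random independent set, obtained by sampling the vertices of a conflict graph and dropping those with a sampled neighbor. Given a family of Lipschitz functions, we find in $\poly(\log\log n)$ rounds one independent set on which all of them are close to their expectations. The hypothesis is that each vertex has small total influence on the family.

\section{Technical Overview}

\paragraph{Why one random trial is not enough.}
Fast coloring algorithms first let a fraction of the nodes try random colors. A node gains \emph{slack} when two neighbors get the same color, or when a neighbor gets a color outside its palette. In \DLC{} this only speeds things up, since an unlucky node can still be colored greedily. Under \eqref{eq:reed}, an unlucky node may be left with no color at all. Three obstacles arise.

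First, a huge almost-clique may depend for its slack on a constant number of outside neighbors, and then it fails with constant probability. Second, a node of constant degree may have neighbors of huge degree, so events of constant probability have unbounded dependency degree. No LLL criterion in terms of the maximum probability and the maximum dependency degree holds for these events. Third, a node adjacent to several cliques with disjoint palettes gains almost nothing from any coloring of its neighbors~\cite{CLP20,HKNT22,KP20}.

\paragraph{Influence in place of dependency.}
We take the elementary random choices to be node--color pairs. A node $u$ may have many neighbors of small degree, but a typical color of $u$ is in the palettes of few of them. After we discard a small fraction of each palette, every pair has small total influence on these neighbors. This is what Theorem~\ref{thm:trial} needs.

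We prove that theorem by repeatedly halving the set of pairs and doubling their probabilities. Each halving step is an LLL instance with constraints of all sizes. We solve it by a shattering argument in which large constraints ignore the failures of small ones. Gradual rounding is familiar from~\cite{GK21}. Sampling in batches and postponing the variables near a failure follows~\cite{HMN22,Dav23}. Conditions on the total influence of a variable appear, for linear constraints, in~\cite{HS19}. Recent general work on the distributed LLL and on shattering includes~\cite{FGH26,GHMN26}; our proof does not use it.

\subsection{Algorithm Outline}

We compute almost-cliques and split each into inliers and outliers, in the spirit of~\cite{AA20,HKNT22}. A node that is not an inlier, but almost all of whose neighbors are inliers, is called \emph{early}. These nodes play a role similar to the set $V_{\mathrm{start}}$ of~\cite{HKNT22}. We show that the third obstacle affects only early nodes.

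Two balanced trials generate slack. The first makes many colors useful, in the sense that they are already taken near a node $v$ but still available to one of its neighbors. The second assigns such colors. An almost-clique only needs enough slack in total, summed over its inliers. A third balanced trial colors all early nodes, while rarely using the palettes of their much smaller neighbors.

The remaining nodes are colored by $O(\log\log n)$ calls to a \DLC{} algorithm. We go from small degrees to large ones, which reverses the order of~\cite{HKNT22,KP20}. A node thus gets temporary slack from its much larger neighbors, which are the ones that the trials cannot steer in its favor.

\section{Preliminaries and Definitions}

We may assume that $n$ is large, since the algorithm of Theorem~\ref{thm:main} uses it only as an upper bound. Logarithms are binary. For numbers $x_a$ and a set $S$, we write $x(S)=\sum_{a\in S}x_a$. The cited results that we use are stated in Appendix~\ref{app:tools}.

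\subsection{Basic Primitive}

\begin{definition}[Trial and goals]
A \emph{trial} consists of a set of \emph{moves}, a conflict graph on the moves, and a probability $x_a$ for each move $a$. Let $\Gamma(a)$ be the set of moves in conflict with $a$, and let $\Gamma[a]=\Gamma(a)\cup\{a\}$. Switch each move $a$ on independently with probability $x_a$. The \emph{outcome} $I^*$ is the set of moves $a$ such that $a$ is on and all of $\Gamma(a)$ is off.

A \emph{goal} is a real function $F_j$ on independent sets of moves, together with a \emph{budget} $B_j>0$ and \emph{sensitivities} $\mu_{ja}\ge0$. Removing $a$ from an independent set must change $F_j$ by at most $\mu_{ja}$. The \emph{mass} of the goal is $\sum_ax_a\mu_{ja}$.
\end{definition}

All our instances are \emph{local}. This means that there are $\poly(n)$ moves and goals, each hosted at a node of $G$. Conflicting moves are hosted at distance $O(1)$, and so are a goal $j$ and a move $a$ with $\mu_{ja}>0$.

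\begin{theorem}[Balanced trial]\label{thm:trial}
For every $\delta\in(0,1)$ there is $\theta=\theta(\delta)\in(0,1)$ with the following property. Consider a local instance in which every $x_a$ is a power of two in $[1/\poly(n),\theta]$, every move has $x(\Gamma(a))\le1$, and every goal has mass at most its budget. W.h.p., an independent set $I$ with
\[ |F_j(I)-\Exp F_j(I^*)|\le\delta B_j\qquad\text{for all }j \]
can be computed
\begin{enumerate}
\item[(a)] in $\poly(\log\log n)$ rounds, if $\sum_j(\mu_{ja}/B_j)^{10}\le\theta$ for every move $a$;
\item[(b)] in $O(1)$ rounds, if all $x_a$ and all $\mu_{ja}/B_j$ are at most $\log^{-10}n$.
\end{enumerate}
\end{theorem}

We call the $\ell_{10}$-norm of the vector $(\mu_{ja}/B_j)_j$ the \emph{influence} of $a$. The theorem is proved in Section~\ref{sec:trial}.

\paragraph{Constants.}
Fix $Q\ge10$ with $Q^{-10}\le\theta(1/10)/2$, and set
\[
\beta=\frac1{700Q},\quad \alpha=\frac\beta{100},\quad \rho=\frac\alpha6,\quad \gamma=\frac{\beta\rho^3}{100},\quad
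\eta=\frac\gamma{200},\quad \xi=\frac{\gamma^2\eta^2}{1000},\quad M=\frac{4Q}\xi .
\]
Let $\Lambda\ge M$ be a sufficiently large constant, and let $\eps=1/(2000\Lambda)$. In bounds on sensitivities and influences, $O(\cdot)$ hides constants independent of $\Lambda$, and $o(1)$ tends to $0$ as $\Lambda\to\infty$.

\subsection{Gap, Deficit, and Gain}

Let $N[v]=N(v)\cup\{v\}$ and $n_v=d_v+1$. By discarding colors, we assume that $\ell_v:=|\pal_v|\le n_v$. The \emph{gap} of $v$ is $g_v=n_v-\omega_v$, and its \emph{deficit} is $f_v=n_v-\ell_v$. Condition \eqref{eq:reed} says that $f_v\le\eps g_v$. In particular, $\ell_v\ge(1-\eps)n_v$. These quantities always refer to the input.

In a proper partial coloring, $\gain(v)$ is the number of colored neighbors of $v$ minus the number of colors of $\pal_v$ that they use. It never decreases when more nodes are colored. The number of colors available to an uncolored node $v$ is
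\begin{equation}\label{eq:avail}
 \#\{\text{uncolored neighbors of }v\}+1-f_v+\gain(v).
\end{equation}

As in~\cite{HKNT22}, we weigh colors by how often they would be tried. Let
\[ H_u(c)=\sum_{w\in N[u]:\ c\in\pal_w}\frac1{\ell_w},\qquad\text{so that}\qquad \sum_cH_u(c)=n_u. \]

\subsection{Almost-Cliques and Pieces}

We use the Jaccard distance $J(u,v)=1-|N[u]\cap N[v]|/|N[u]\cup N[v]|$, which satisfies the triangle inequality. A node $z$ is \emph{central} if $d_z\ge\Lambda$ and its \emph{core} $\{u\in N[z]:J(u,z)\le\alpha\}$ has at least $(1-\alpha)n_z$ nodes.

If two central nodes have $J\le1/2$, their cores intersect, so they have $J\le2\alpha$. Thus $J\le1/2$ is an equivalence relation on central nodes. The node $z$ of smallest identifier in each class defines an \emph{almost-clique}
\[ C=\{u:J(u,z)\le\beta\},\qquad\text{and we write } k=n_z. \]
The almost-cliques are disjoint and contain all central nodes. From the definition of $J$,
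\begin{equation}\label{eq:jac}
 |N[u]\cap N[z]|\ge(1-J(u,z))\,k\qquad\text{and}\qquad n_u\le\frac{k}{1-J(u,z)}\qquad(u\in C).
\end{equation}
For each $u\in C$, the set $N[u]$ therefore contains at least $(1-\beta-\alpha)k$ core nodes. There are at most $k$ core nodes $v$, each with $n_v\le k/(1-\alpha)$. Double counting gives $|C|\le(1+2\beta)k$.

A neighbor of $v$ is \emph{external} unless it lies in the same almost-clique as $v$. Let $e_v$ be the number of external neighbors of $v$. An almost-clique is \emph{thick} if at least $\alpha k$ core nodes have $e_v\ge\sqrt k$, and then its \emph{inliers} are all its core nodes. Otherwise it is \emph{thin}, and its inliers are the core nodes with $e_v<\sqrt k$. The other nodes of $C$ are \emph{outliers}. The set $U$ of inliers satisfies
\begin{equation}\label{eq:inliers}
 U\subseteq N[z],\qquad |U|\ge(1-2\alpha)k,\qquad |C\setminus U|\le3\beta k,\qquad |N[z]\setminus N[v]|\le\alpha k\quad(v\in U).
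\end{equation}

\begin{definition}[Low nodes, early nodes, and pieces]
A node is \emph{low} if it is in no almost-clique and has degree below $\Lambda$. A node $v$ that is neither low nor an inlier is \emph{early} if at least $(1-7\beta)d_v$ of its neighbors are inliers. By \eqref{eq:jac} and \eqref{eq:inliers}, all outliers are early. The nodes that are neither low nor early form \emph{pieces} of two kinds.
\begin{itemize}
\item The inliers of an almost-clique $C$ form a piece $U$ of \emph{scale} $D_U=k$, which is thick or thin as $C$ is. We fix a maximum matching in the complement of $G[C]$ and let $m_U$ be its size.
\item Every other such node $v$ forms a \emph{singleton} piece $U=\{v\}$, with $D_U=d_v$ and $m_U=0$. Singletons count as thick.
\end{itemize}
Let $e_U=\sum_{v\in U}e_v$ and $W_U=e_U+m_U|U|$. A piece is \emph{needy} if $W_U\ge\Lambda|U|$.
\end{definition}

All of this can be computed in $O(1)$ rounds. Every singleton is needy, and every node that is not low has $\ell_v\ge\Lambda/2$. The unmatched nodes of an almost-clique are pairwise adjacent. Hence
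\begin{equation}\label{eq:gap}
 g_v\le e_v+2m_U\quad(v\in U),\qquad\text{and so}\qquad \sum_{v\in U}g_v\le2W_U .
\end{equation}

\begin{definition}[Steep and usable nodes]
Let $w$ be an external neighbor of a node in a piece $U$, and suppose that $w$ is not low. We call $w$ \emph{steep} for $U$ if $U$ is thick and $e_w>D_U^2$, or if $U$ is thin and $e_w>MD_U$. Otherwise $w$ is \emph{usable} for $U$. The nodes of $U$ are also usable for $U$.

For $v\in U$, let $t_v$ be the number of neighbors of $v$ that are low or steep for $U$. An edge $vw$ with $v\in U$ and $w$ steep is a \emph{hit} on $U$ if $w$ receives a color from $\pal_v$.
\end{definition}

If $w$ is steep for $U$ and $v\in U$, then $\ell_v\le2D_U$ and $\ell_w\ge MD_U/2$. Thus
\begin{equation}\label{eq:steep}
 Q\,\ell_v/\ell_w\le\xi .
\end{equation}
The thresholds in the definition are chosen for the next two lemmas.

\begin{lemma}\label{lem:load}
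For a node $w$ and a needy piece $U$, let $r_U(w)=|N(w)\cap U|/W_U$ if $w$ is usable for $U$, and $r_U(w)=0$ otherwise. Then $\sum_Ur_U(w)^{10}=o(1)$.
\end{lemma}
\begin{proof}
Every $r_U(w)$ is at most $1/\Lambda$, which takes care of the piece containing $w$. The other pieces for which $w$ is usable receive at most $e_w$ edges from $w$ in total. The thin ones have $|U|\ge D_U/2\ge e_w/(2M)$, so their values $r_U(w)$ sum to at most $2M/\Lambda$. A thick one has $r_U(w)\le1/(\alpha\sqrt{D_U})$ and $e_w\le D_U^2$, so $r_U(w)^{10}\le\alpha^{-10}/(e_w\Lambda^3)$. There are at most $e_w$ of these.
\end{proof}

We arrange the pieces into $O(\log\log n)$ \emph{stages}. They are ordered by increasing $\lfloor\log\log D_U\rfloor$, and for each value the thin pieces form a stage before the thick ones. The low nodes form one last stage.

\begin{lemma}\label{lem:order}
If $w$ is steep for $U$ and is not early, then $w$ is in a later stage than $U$.
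\end{lemma}
\begin{proof}
Let $U'$ be the piece of $w$, so $D_{U'}\ge e_w$. If $U$ is thick or $U'$ is thin, then $D_{U'}>D_U^2$. Otherwise $U$ is thin, $U'$ is thick, and $D_{U'}>D_U$.
\end{proof}

\section{Generating Slack}\label{sec:slack}

This section proves the following statement, except for one combinatorial estimate that is deferred to Section~\ref{sec:prospects}.

\begin{proposition}\label{prop:slack}
W.h.p., in $\poly(\log\log n)$ rounds we can compute a proper partial coloring that colors no low node and has the following properties.
\begin{enumerate}
\item Every uncolored early node $u$ has at least $0.9\,\ell_u$ available colors.
\item Every almost-clique has at least $0.9\,k$ uncolored inliers.
\item There are at most $4\xi W_U$ hits on each needy piece $U$.
\item For each needy piece $U$, other than a singleton that has been colored, the sum of $t_v+2\gain(v)$ over its uncolored nodes is at least $9\xi W_U$.
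\end{enumerate}
\end{proposition}

\subsection{Moves and Prospects}

A color $c\in\pal_u$ is \emph{light} for $u$ if $H_u(c)\le2/\gamma$. All but a $\gamma$ fraction of $\pal_u$ is light. We use two kinds of moves, each with a \emph{weight} $y_a$.
\begin{itemize}
\item A \emph{single move} $(u,c)$ gives a light color $c$ to a node $u$ that is not low. Its weight is $1/\ell_u$.
\item Let $u,u'$ be a matched non-adjacent pair in an almost-clique. Order both palettes so that their common colors come first, in the same order. For each $i\le\min(\ell_u,\ell_{u'})$, a \emph{double move} gives both nodes their $i$-th colors, provided that both are light. Its weight is $1/\max(\ell_u,\ell_{u'})$.
\end{itemize}
Using non-adjacent pairs to save colors is a classical device; see~\cite{Reed98,DP17}. Two moves conflict if they color a common node or give the same color to adjacent nodes. Independent sets of moves are thus proper partial colorings.

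Let $x_a$ be $\eta y_a$, rounded down to a power of two. Each node--color pair occurs in at most two moves. Hence the moves that color a given node have total probability at most $2\eta$, and
\begin{equation}\label{eq:conflict}
 y(\Gamma[a])\le4(1+2/\gamma)\le16/\gamma,\qquad x(\Gamma[a])\le0.08 .
\end{equation}

The \emph{external weight} of $c$ at $v$ is the part of $H_v(c)$ due to external neighbors. These weights sum to $e_v$ over all colors. We call $c$ \emph{heavy} for $v$ if its external weight exceeds $1/\xi$. At most $\xi e_v$ colors are heavy for $v$.

\begin{definition}[Prospects]
Let $v$ lie in a piece $U$, and let $w$ be a neighbor of $v$ that is usable for $U$. A single move $(w,c)$ is a \emph{prospect} of $v$ if one of the following holds:
\begin{enumerate}
\item[(i)] $c\notin\pal_v$;
\item[(ii)] $w$ is external and $c$ is heavy for $v$;
\item[(iii)] $w$ is external, and the single moves $(u,c)$ with $u\in N(v)\setminus N[w]$ usable for $U$ have total weight at least $\gamma$.
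\end{enumerate}
If only (iii) holds, we fix a subset of those moves $(u,c)$ of total weight in $[\gamma,2\gamma]$. Its members are the \emph{partners} of this prospect of $v$. Let $\pi_v$ be the total weight of the prospects of $v$.
\end{definition}

\begin{proposition}\label{prop:prospects}
Every piece $U$ satisfies $\sum_{v\in U}(t_v+\pi_v)\ge\gamma e_U$.
\end{proposition}

The proof is in Section~\ref{sec:prospects}. Put $B_v=t_v+\pi_v+m_U$ and $B_U=\sum_{v\in U}B_v$. Then
\begin{equation}\label{eq:budget}
 B_U\ge\gamma W_U .
\end{equation}

We apply Theorem~\ref{thm:trial}(a) twice, with $\delta=\gamma\eta^2/1000$. The first trial uses all moves and returns $I_1$. The second uses the single moves that are neither in $I_1$ nor in conflict with it, and returns $I_2$. Our partial coloring is $I_1\cup I_2$. For each family of goals, we check that masses are at most budgets and that the family contributes $o(1)$ to the influence of every move. Since $x_a=O(1/\Lambda)$, the theorem then applies for large $\Lambda$.

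\subsection{Protecting Palettes and Inliers}\label{sec:guards}

Both trials include three families of goals. Each of these goals is a sum of contributions of individual moves, and the contributions serve as sensitivities.
\begin{enumerate}
\item[(G1)] For each early node $u$, the number of neighbors that receive a color of $\pal_u$. The budget is $\ell_u$, and the mass is at most $2\eta d_u$.
\item[(G2)] For each almost-clique, the number of inliers that receive a color. The budget is $k$, and the mass is at most $2\eta k$.
\item[(G3)] For each needy piece $U$, the number of hits on $U$. The budget is $\xi W_U$, and the mass is at most $\xi e_U$ by \eqref{eq:steep}.
\end{enumerate}
All ratios $\mu_{ja}/B_j$ are $O(1/\Lambda)$. Giving color $c$ to $w$ affects one goal of (G2) at most. It affects (G1) and (G3) only through neighbors $v$ with $c\in\pal_v$. Each such $v$ adds $O(1/\ell_v)$ to the sum of the ratios, since $W_U\ge\ell_v/2$ for $v$ in a needy piece $U$. The ratios thus sum to $O(1+H_w(c))=O(1)$, and the influence is $o(1)$.

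The expectation of each of these goals is at most its mass. Items 1--3 of Proposition~\ref{prop:slack} follow.

\subsection{The First Trial}

Let $I$ be an independent set of moves, and let $v$ lie in a needy piece $U$. A prospect $a$ of $v$ is \emph{ripe} if $I\cap\Gamma[a]=\emptyset$ and, in case $a$ has partners, $I$ contains one of them. A double move in the almost-clique of $v$ \emph{helps} $v$ if both its nodes are adjacent to $v$ and it uses at most one color of $\pal_v$. Let $q_v(I)$ be the weight of the ripe prospects of $v$, and let $p_v(I)\le m_U$ be the number of moves in $I$ that help $v$. The goal of $U$ is
\[ F_U(I)=\sum_{v\in U\text{ not colored by }I}\big(t_v+p_v(I)+q_v(I)\big), \]
with budget $B_U$. For a singleton, here and in the second trial, we include the term of $v$ whether or not $v$ is colored.

\begin{lemma}\label{lem:first}
These goals have mass at most $B_U$ and contribute $o(1)$ to each influence. Moreover, $\Exp F_U(I^*)\ge\gamma\eta B_U/10$.
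\end{lemma}
\begin{proof}
As the sensitivity of a move $b$, we take the sum of four terms:
\begin{enumerate}
\item the sum of $B_v$ over the nodes $v\in U$ that $b$ colors, if $U$ is not a singleton;
\item $|U|$, if $b$ is a double move in the almost-clique of $U$;
\item the sum of $y_a$ over the pairs $(v,a)$ such that $v\in U$ and $a\in\Gamma[b]$ is a prospect of $v$;
\item the sum of $y_a$ over the pairs $(v,a)$ such that $v\in U$ and $b$ is a partner of the prospect $a$ of $v$.
\end{enumerate}
Their masses are at most $2\eta B_U$, $\eta B_U$, $0.08B_U$, and $2\gamma\eta B_U$, which sum to less than $B_U$.

Now divide the terms by $B_U\ge\gamma W_U$. The first two are nonzero for one piece at most, and there they are $O(k/W_U)=O(1/\Lambda)$. The third is at most $\gamma^{-1}\sum y_a\,r_U(w)$, where the sum is over the single moves $a=(w,c)\in\Gamma[b]$. If $b=(u,c)$, the fourth is at most $r_U(u)/(\gamma\xi)$, because a prospect with partners is on an external neighbor and its color is not heavy. By Lemma~\ref{lem:load}, \eqref{eq:conflict}, and the triangle inequality in $\ell_{10}$, the influence is $o(1)$.

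We turn to the expectation. A node $v$ stays uncolored with probability at least $0.9$. With probability at least $0.9$, it stays uncolored and a given prospect without partners is ripe.

Suppose that a prospect $a$ has partner set $Y$. No $b\in Y$ lies in $\Gamma[a]$ or colors $v$. Consider the event that $b$ is on, while all other moves that lie in $Y\cup\Gamma(b)\cup\Gamma[a]$ or color $v$ are off. It has probability at least $0.8x_b$, and it makes $a$ ripe and leaves $v$ uncolored. These events are disjoint, so their union has probability at least $0.8\,x(Y)\ge0.4\gamma\eta$.

Finally, consider a matched pair $u,u'$. It has at least $0.9|U|$ common neighbors $v\in U$, and the three palettes have sizes in $[0.99k,1.01k]$. A double move on $u,u'$ that does not help $v$ uses two colors of $\pal_v$, and no other double move on this pair uses either of them. So at least $0.99k-\ell_v/2-3\gamma k\ge0.45k$ double moves on this pair help $v$. Each has $x_a\ge\eta/(2.02k)$, and with probability at least $0.9x_a$ it is in $I^*$ while $v$ is uncolored. The terms $p_v$ thus contribute at least $\eta m_U|U|/10$ in expectation. Adding the contributions proves the bound.
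\end{proof}

Theorem~\ref{thm:trial} now gives $F_U(I_1)\ge\gamma\eta B_U/20$.

\subsection{The Second Trial}

From now on, ripeness refers to $I_1$. Every ripe prospect is a move of the second trial. Let $X_v(I)$ be the number of ripe prospects of $v$ in $I$, and let $\kappa_v=\lfloor\pi_v\rfloor+1$. The goal of a needy piece $U$ is
\[ F'_U(I)=\sum_{v\in U\text{ not colored by }I_1\cup I}\big(t_v+p_v(I_1)+\min(X_v(I),\kappa_v)\big), \]
again with budget $B_U$.

\begin{lemma}\label{lem:second}
These goals have mass at most $B_U$ and contribute $o(1)$ to each influence. Moreover, $\Exp F'_U(I^*)\ge0.4\,\eta F_U(I_1)$.
\end{lemma}
\begin{proof}
The sensitivity of $(w,c)$ is the number of nodes of $U$ of which it is a prospect, plus $B_w+1$ if $w\in U$ and $U$ is not a singleton. The mass is at most $\eta B_U+2\eta(B_U+|U|)\le B_U$. After division by $B_U$, the first term is at most $r_U(w)/\gamma$. The second is $O(k/W_U)=O(1/\Lambda)$ and concerns one piece. Lemma~\ref{lem:load} bounds the influence.

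Let $\nu$ be the total probability of the ripe prospects of $v$, so $\eta q_v(I_1)/2\le\nu\le\eta\kappa_v$. For $X=X_v(I^*)$ we have $\min(X,\kappa_v)\ge X-X(X-1)/\kappa_v$ and $\Exp[X(X-1)]\le\nu^2$. A ripe prospect $a$ is in $I^*$, with $v$ left uncolored by $I^*$, with probability at least $0.9x_a$. So each node $v$ that contributes to $F_U(I_1)$ contributes at least
\[ 0.9\big(t_v+p_v(I_1)+\nu\big)-\nu^2/\kappa_v\ \ge\ 0.4\,\eta\big(t_v+p_v(I_1)+q_v(I_1)\big) \]
to the expectation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slack}]
Only item 4 remains. By Lemma~\ref{lem:second} and \eqref{eq:budget},
\[ F'_U(I_2)\ge(\gamma\eta^2/50-\delta)B_U\ge\gamma\eta^2B_U/100\ge10\xi W_U. \]
Each double move that helps $v$ increases its gain, so $\gain(v)\ge p_v(I_1)$. The color of a ripe prospect is outside $\pal_v$, or is heavy for $v$, or was given to a neighbor of $v$ by $I_1$. Hence $\gain(v)\ge X_v(I_2)-\xi e_v$. The sum in item 4 is therefore at least $F'_U(I_2)-\xi e_U\ge9\xi W_U$.
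\end{proof}

\section{Coloring Early Nodes}

Early nodes have few early neighbors, so they are easy to color. An arbitrary coloring of them could, however, exhaust the palettes of smaller neighbors. We use a trial in which a node may win several colors, so that each node is sure to win at least one.

\begin{proposition}\label{prop:early}
W.h.p., in $\poly(\log\log n)$ rounds the coloring of Proposition~\ref{prop:slack} can be extended to all early nodes, with at most $2\xi W_U$ further hits on each needy piece $U$.
\end{proposition}
\begin{proof}
An uncolored early node $u$ has at most $7\beta d_u$ early neighbors. Give it a move $(u,c)$ for each available color $c$ such that $H_u(c)\le10$ and the early neighbors of $u$ contribute at most $70\beta$ to $H_u(c)$. Each of the two conditions excludes at most $n_u/10$ colors, so $u$ has at least $\ell_u/2$ moves. Let their probability be $Q/\ell_u$, rounded down to a power of two.

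Two moves now conflict only if they give the same color to adjacent nodes. Thus $x(\Gamma(a))\le70\beta Q=1/10$.

The goal of $u$ is the number of its moves in $I$, with budget $Q$. Its mass is at most $Q$, and its expectation is at least $0.9\cdot Q/4$. We also include the goals (G3), counting hits separately for every move in $I$. By \eqref{eq:steep}, their masses are at most their budgets. As in Section~\ref{sec:guards}, they have influence $o(1)$. So every move satisfies
\[ \sum_j(\mu_{ja}/B_j)^{10}\le Q^{-10}+o(1)\le\theta(1/10). \]
Apply Theorem~\ref{thm:trial}(a) with $\delta=1/10$. Every $u$ has at least $0.225Q-0.1Q>0$ moves in the resulting set, and it adopts the color of any one of them.
\end{proof}

\section{Combined Algorithm}

\begin{algorithm}[H]
\caption{List coloring under condition \eqref{eq:reed}}
\begin{algorithmic}[1]
\STATE Compute the almost-cliques, the low and early nodes, and the pieces.
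\STATE Generate slack with two balanced trials (Proposition~\ref{prop:slack}).
\STATE Color the early nodes with a third balanced trial (Proposition~\ref{prop:early}).
\STATE Color the stages in order, each with at most three calls to a \DLC{} algorithm.
\end{algorithmic}
\end{algorithm}

After step 3, define the \emph{credit} $\cred(v)$ of an uncolored node in a piece as $\gain(v)$ plus the number of its uncolored neighbors in later stages.

\begin{lemma}\label{lem:credit}
In each needy piece $U$, other than a colored singleton, the credits sum to at least $\xi W_U$.
\end{lemma}
\begin{proof}
Every low neighbor of $v$ adds one to $\cred(v)$. So does every steep neighbor that does not form a hit with $v$. Indeed, it either has a color outside $\pal_v$, or it is uncolored and lies in a later stage by Lemma~\ref{lem:order}. Hence $3\cred(v)$ is at least $t_v+2\gain(v)$ minus the number of hits at $v$. By Propositions~\ref{prop:slack} and~\ref{prop:early}, these quantities sum to at least $9\xi W_U-6\xi W_U$.
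\end{proof}

We state the next lemma with some room to spare, for use in Theorem~\ref{thm:fast}.

\begin{lemma}\label{lem:finish}
Let $f'_v$ be integers with $0\le f'_v\le2\eps g_v$. The uncolored nodes of each piece $U$ can be split into sets $P_1,P_2,P_3$ such that
\begin{itemize}
\item each $v\in P_1$ has $\cred(v)\ge f'_v$;
\item each $v\in P_2$ has at least $f'_v$ neighbors in $P_1$;
\item each $v\in P_3$ has at least $f'_v$ neighbors in $P_1\cup P_2$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $P_1$ contain all uncolored nodes of $U$ with the first property, and let $P_2$ contain all others with the second. Let $P_3$ be the rest. By \eqref{eq:gap}, $\sigma:=\sum_{v\in U}f'_v\le4\eps W_U\le\xi W_U/500$. An uncolored singleton is thus in $P_1$, by Lemma~\ref{lem:credit}.

Otherwise $U$ is the inlier set of an almost-clique and has at least $0.9k$ uncolored nodes. We claim that $P_1\neq\emptyset$ and $|P_1|\ge100\sigma/k$. If $U$ is needy, then $2k|P_1|\ge\xi W_U-\sigma\ge\xi W_U/2$, because credits are at most $2k$. If $U$ is not needy, then $\sigma\le4\eps\Lambda k=k/500$, so at least $k/2$ uncolored nodes have $f'_v=0$. The claim holds in both cases.

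At most $2\sigma/|P_1|\le k/50$ nodes have $f'_v>|P_1|/2$. By \eqref{eq:inliers}, at most $2\alpha k$ nodes of $U\setminus P_1$ have fewer than $|P_1|/2$ neighbors in $P_1$. So $|P_3|\le k/10$, and each $v\in P_3$ has at least $k/2\ge f'_v$ neighbors in $P_1\cup P_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:finish} with $f'_v=f_v$. In each stage, color the union of the sets $P_3$, then the union of the sets $P_2$, and then the union of the sets $P_1$. When the turn of $v$ comes, its gain plus its number of uncolored neighbors outside the current set is at least $f_v$. By \eqref{eq:avail}, each of these three tasks is a \DLC{} instance.

A low node has $f_v\le\eps\Lambda<1$, so $f_v=0$ and the last stage is also a \DLC{} instance. There are $O(\log\log n)$ instances in all, and Lemma~\ref{lem:dlc} solves each in $O(\log^3\log n)$ rounds.
\end{proof}

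\begin{proof}[Proof of Theorem~\ref{thm:fast}]
For bounded $n$, a coloring exists by Theorem~\ref{thm:main} and can be found by brute force. Let $n$ be large. No node is low, and by \eqref{eq:gap} every piece has $W_U\ge\frac12|U|\log^{11}n$.

We change the algorithm by declaring all external neighbors usable and none steep. Then $t_v=0$, there are no hits, and all pieces can form a single stage. The proof of Proposition~\ref{prop:prospects} does not depend on which nodes are declared steep.

We lose Lemma~\ref{lem:load}, but $r_U(w)\le|U|/W_U$ still holds. The bounds in Section~\ref{sec:slack} therefore show that all $x_a$ and all $\mu_{ja}/B_j$ are $O(\log^{-11}n)$. By Theorem~\ref{thm:trial}(b), we obtain the coloring of Proposition~\ref{prop:slack} in $O(1)$ rounds.

Let $t=\lceil(2\log n)^7\rceil$, so $t\le\eps g_v$ for all $v$. We color the early nodes as one \DLC{} instance. We color the pieces as three instances, using Lemma~\ref{lem:finish} with $f'_v=f_v+t$. In all four, every node has at least $t+1$ more available colors than neighbors in the instance. Each node can thus simulate $t$ extra neighbors that form a clique and have $t+1$ fresh colors. The enlarged instance has at most $n^2$ nodes and minimum degree at least $t$. Lemma~\ref{lem:dlc} solves it in $O(\log^*n)$ rounds.
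\end{proof}

\section{Slack Generation: Technical Details}\label{sec:prospects}

We prove Proposition~\ref{prop:prospects} separately for the two kinds of pieces.

\subsection{Singletons}

Suppose that $\{v\}$ is a piece with $t_v+\pi_v<\gamma d$, where $d=d_v$. We show that $v$ is early, which is a contradiction. The argument is a stability version of a Motzkin--Straus type inequality~\cite{MS65}, applied to one color at a time.

Write $y_w=1/\ell_w$. For a color $c$, let $S_c$ be the set of usable neighbors $w$ of $v$ such that $(w,c)$ is a move but not a prospect of $v$. Let $h_c=y(S_c)$. Then
\[ (1-3\gamma)d\le(1-\gamma)^2d-\gamma d\le\sum_ch_c\le d. \]
Only the at most $d+1$ colors of $\pal_v$ contribute, so Cauchy--Schwarz gives $\sum_ch_c^2\ge(1-7\gamma)d$.

Every $w\in S_c$ has $y(S_c\setminus N[w])<\gamma$, since (iii) fails. Therefore
\[
 h_c^2-\gamma h_c\le\sum_{w\in S_c}\sum_{u\in N[w]\cap S_c}y_wy_u
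 =\sum_{w\in S_c}\Big(y_w^2\,|N[w]\cap S_c|-\frac12\sum_{u\in N[w]\cap S_c}(y_w-y_u)^2\Big).
\]
We have $y_w^2n_w\le(1+\gamma)y_w$. Summing over the colors and rearranging yields
\begin{equation}\label{eq:stability}
 \sum_c\sum_{w\in S_c}\Big(y_w^2\,|N[w]\setminus S_c|+\frac12\sum_{u\in N[w]\cap S_c}(y_w-y_u)^2\Big)\le(1+2\gamma)d-(1-7\gamma)d=9\gamma d .
\end{equation}

For $w\in S_c$, let $Z_{w,c}=\{u\in N[w]\cap S_c:|y_u-y_w|\le\rho y_w\}$. If $|Z_{w,c}|<(1-\rho)n_w$, then $(w,c)$ contributes at least $\rho^3y_w/2$ to \eqref{eq:stability}. Such pairs have total weight at most $18\gamma d/\rho^3\le\beta d/2$. The pairs on any one node weigh at most $1$. So at least $(1-\beta)d$ neighbors $w$ of $v$ have a color $c$ for which $Z=Z_{w,c}$ has at least $(1-\rho)n_w$ nodes. Call these neighbors \emph{regular}.

Let $w$ be regular and $u\in Z$. The nodes of $Z\setminus N[u]$ have total weight below $\gamma$, so there are at most $\gamma\ell_w/(1-\rho)\le\rho n_w$ of them. Thus $|N[u]\cap N[w]|\ge(1-2\rho)n_w$. Also $n_u\le(1+2\rho)n_w$, since $y_u\ge(1-\rho)y_w$. It follows that $J(u,w)\le6\rho=\alpha$. So $w$ is central if $d_w\ge\Lambda$. As $w$ is not low, it lies in an almost-clique $C$ in either case.

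Since $Z\subseteq N(v)$ covers almost all of $N[w]$, we have $|N(v)\cap C|\ge k/2$. By \eqref{eq:inliers}, $C$ has at most $6\beta|N(v)\cap C|$ outliers. Summing over the almost-cliques, at most $6\beta d$ regular neighbors are outliers. At least $(1-7\beta)d$ neighbors of $v$ are therefore inliers, and $v$ is early. \qed

\subsection{Almost-Cliques}

Let $U$ be the inlier set of the almost-clique $C$ defined by $z$, and write $e=e_U$. Suppose that $\sum_{v\in U}(t_v+\pi_v)<\gamma e$.

Consider the triples $(v,w,c)$ such that $v\in U$, $w$ is a usable external neighbor of $v$, and $(w,c)$ is a move. Give such a triple weight $1/\ell_w$. The total weight is at least $(1-2\gamma)e$. We discard three groups of triples.
\begin{itemize}
\item Those in which $(w,c)$ is a prospect of $v$. They weigh at most $\gamma e$.
\item Those with $n_w\ge(1+\beta/3)k$. Here $\ell_v/\ell_w\le1-\beta/4$, so the edge $vw$ supplies prospects of type (i) of weight at least $\beta/5$. Hence these triples weigh at most $5\gamma e/\beta$.
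\item Those with $H_w(c)>50$. They weigh at most $0.03e$, since at most $n_w/50$ colors are of this kind.
\end{itemize}
The remaining triples weigh at least $0.9e$. If $(v,w,c)$ remains, then (iii) fails for it, so all triples with this $v$ and this $c$ together weigh at most $H_w(c)+\gamma\le51$.

Let $(v,w,c)$ be a remaining triple. As $J(w,z)>\beta$ and $n_w<(1+\beta/3)k$, we have $|N[z]\setminus N[w]|>\beta k/3$. By \eqref{eq:inliers}, the set $(U\cap N(v))\setminus N[w]$ has at least $\beta k/4$ nodes. Fewer than $2\gamma k$ of them have a single move with color $c$, because (iii) fails. So one of the following holds:
\begin{enumerate}
\item[(A)] at least $\beta k/10$ nodes $u\in U$ have $H_u(c)>2/\gamma$;
\item[(B)] at least $\beta k/10$ nodes $u\in U\cap N(v)$ have $c\notin\pal_u$.
\end{enumerate}

The nodes of $C$ contribute at most $2$ to any $H_u(c)$. So if $u\in U$ and $H_u(c)>2/\gamma$, then $c$ has external weight above $1/\gamma$ at $u$. There are at most $\gamma e$ such pairs $(u,c)$. Thus at most $10\gamma e/(\beta k)$ colors satisfy (A). The remaining triples with these colors weigh at most $51k\cdot10\gamma e/(\beta k)\le0.1e$.

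Remaining triples of weight at least $0.8e$ therefore satisfy (B). They involve at least $0.8e/51$ distinct pairs $(v,c)$, all with $c\in\pal_v$. In all but $\gamma e$ of these pairs, $c$ is light for $v$. This gives at least $e/100$ single moves $(v,c)$. Each has weight at least $1/(2k)$ and is a prospect of type (i) of at least $\beta k/10$ nodes of $U$. Hence $\sum_{u\in U}\pi_u\ge\beta e/2000\ge\gamma e$, a contradiction. \qed

\section{Balanced Trials: Technical Details}\label{sec:trial}

We derive Theorem~\ref{thm:trial} from the following lemma. As before, there are $\poly(n)$ variables and functions, and each function is hosted within distance $O(1)$ of the variables $a$ with $c_{ja}>0$.

\begin{lemma}[Balancing]\label{lem:balance}
There is an absolute constant $K$ such that the following holds for all $\delta\in(0,1/2]$. Let $\phi_j$ be real functions of independent variables with finite ranges. Suppose that changing variable $a$ changes $\phi_j$ by at most $c_{ja}$, where
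\[ \sum_ac_{ja}\le1\quad\text{for all }j,\qquad\sum_jc_{ja}^{10}\le\delta^K\quad\text{for all }a. \]
Then w.h.p.\ an assignment with $|\phi_j-\Exp\phi_j|\le\delta$ for all $j$ can be computed in $\delta^{-2}\poly(\log\log n)$ rounds.
\end{lemma}

\subsection{Rounding the Probabilities}

\begin{proof}[Proof of Theorem~\ref{thm:trial}]
Let $\Phi_j(x)=\Exp F_j(I^*)$, which is a multilinear function of $x$. Switching $a$ on can only add $a$ to $I^*$ and remove moves of $\Gamma(a)$ that are on. Hence
\begin{equation}\label{eq:derivative}
 \Big|\frac{\partial\Phi_j}{\partial x_a}\Big|\le\mu_{ja}+\sum_{b\in\Gamma(a)}x_b\mu_{jb}.
\end{equation}
Choose an integer $i_0\ge40/\delta$ such that $2^{-i}\le i^{-2K}$ for all $i\ge i_0$. We require $\theta\le2^{-i_0}$, and we treat part (a) first.

For $i$ from $O(\log n)$ down to $i_0+1$, step $i$ replaces each probability equal to $2^{-i}$ by $0$ or $2^{1-i}$. Moves of probability $0$ are deleted. We maintain that $x(\Gamma(a))\le2$ for every move and that goal $j$ has mass at most $2B_j$.

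View the choices of step $i$ as independent fair coins, and let $x'$ be the new vector. We balance the functions
\[ \frac{\Phi_j(x')}{20B_j},\qquad\frac{\sum_ax'_a\mu_{ja}}{20B_j},\qquad\frac{x'(\Gamma(b))}{20}, \]
for all goals $j$ and moves $b$. By multilinearity, their expectations are their values at $x$. Since $x'\le2x$, inequality \eqref{eq:derivative} shows that the coin of $a$ changes each of the first two by at most
\[ c_{ja}=\frac{2x_a}{20B_j}\Big(\mu_{ja}+2\sum_{b\in\Gamma(a)}x_b\mu_{jb}\Big). \]
The invariants give $\sum_ac_{ja}\le(4B_j+16B_j)/(20B_j)=1$. By the triangle inequality, the vector $(c_{ja})_j$ has $\ell_{10}$-norm at most $2^{-i}/2$.

The coin of $a$ changes a function of the third kind by at most $2^{-i}/10$, and for each such function these bounds sum to at most $1$. The coin affects $|\Gamma(a)|\le2^{i+1}$ of these functions, because all probabilities are at least $2^{-i}$. Altogether, the tenth powers of the bounds for one coin sum to at most $2^{-i}$, and each bound is at most $2^{-i}$.

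Let $i_1=\lceil2\log\log n\rceil$. For $i\le i_1$, we apply Lemma~\ref{lem:balance} with accuracy $i^{-2}$. For $i>i_1$, we simply toss the coins, which needs no communication. By Lemma~\ref{lem:mcd}, a function then misses accuracy $i^{-2}$ with probability at most $2\exp(-2^i/i^4)=n^{-\omega(1)}$. We have $\sum_{i>i_0}20/i^2\le\delta/2$. So the invariants hold throughout, and $\Phi_j$ moves by at most $\delta B_j/2$ in total.

After these steps, all probabilities equal $2^{-i_0}$, and $|\Gamma[a]|\le R:=2^{i_0+1}+1$. In a last step, we regard $F_j(I^*)/(R^2B_j)$ as a function of the on/off variables. Variable $a$ changes it by at most $\sum_{b\in\Gamma[a]}\mu_{jb}/(R^2B_j)$. These bounds sum to at most $1$ over $a$, since $\sum_b\mu_{jb}\le RB_j$. Their tenth powers sum to at most $\theta$ over $j$. If $\theta\le(\delta/(2R^2))^K$, then Lemma~\ref{lem:balance} applies with accuracy $\delta/(2R^2)$. The outcome determined by the resulting assignment is the required set $I$.

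For part (b), each bound in step $i$ is still at most $2^{-i}$. We perform the steps $i>i_1$ by tossing coins. We then perform the last step at random as well, with $i_1$ in place of $i_0$. Now $R=O(\log^2n)$, and each bound is at most $\log^{-10}n$. By Lemma~\ref{lem:mcd}, accuracy $\delta/(2R^2)$ is missed with probability $\exp(-\Omega(\log^2n))$.
\end{proof}

\subsection{Shattering Across Scales}

The proof of Lemma~\ref{lem:balance} uses two facts about events of widely varying sizes.

\begin{definition}
Let $L\ge1$ be a constant. An \emph{$L$-system} on a product space is a family of $\poly(n)$ events $E_\tau$. Each has a \emph{size} $s_\tau\ge s_0$ and is determined by a nonempty set $R_\tau$ of variables, its \emph{region}. We require that $|R_\tau|\le s_\tau^L$ and $\Pr[E_\tau]\le L\exp(-s_\tau^{1/4})$. We also require that, for every $r\ge1$, each variable lies in the regions of at most $r^L$ events of size at most $r$. The \emph{damage} is the union of the regions of the events that occur.
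\end{definition}

We always take $s_0$ large in terms of $L$. Grouping the events by size then gives, for each variable $a$,
\begin{equation}\label{eq:tail}
 \sum_{\tau:\,a\in R_\tau}L\exp(-s_\tau^{1/4})\le1/s_0 .
\end{equation}

\begin{lemma}[Spreading]\label{lem:spread}
Let $\lambda\le1/2$, and consider an $L$-system with $s_0\ge\lambda^{-12}$. For each $\sigma$, let $S_\sigma\subseteq R_\sigma$ have at most $s_\sigma$ elements. There is a $17L^2$-system $(E'_\tau,R'_\tau)$ with the same indices and sizes, with $R'_\tau\supseteq R_\tau$, and with the following property. Suppose that $E_\sigma$ occurs, or that more than $\lambda s_\sigma$ variables of $S_\sigma$ are in the damage of the first system. Then some $E'_\tau$ occurs such that $S_\sigma\subseteq R'_\tau$ and $s_\sigma\le s_\tau^{8L}$.
\end{lemma}
\begin{proof}
Let $R'_\sigma$ be the union of the regions $R_\tau$ that meet $R_\sigma$ and have $s_\tau\le s_\sigma^{8L}$. Both counting requirements then hold with exponent $L+16L^2\le17L^2$.

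Write $s=s_\sigma$ and $r=s^{1/(8L)}$. Let $X$ count the variables of $S_\sigma$ that lie in the region of an occurring event of size at most $r$. Define $E'_\sigma$ as the event that $E_\sigma$ occurs or $X>\lambda s$. It is determined by $R'_\sigma$.

By \eqref{eq:tail}, $\Exp X\le\lambda s/2$. Each variable shares a region of an event of size at most $r$ with at most $r^{2L}$ variables. So the bounded differences of $X$ are at most $r^{2L}$ each, and they sum to at most $sr^{2L}$. Their squares sum to at most $s^{3/2}$. Lemma~\ref{lem:mcd} gives
\[ \Pr[X>\lambda s]\le2\exp(-\lambda^2s^{1/2}/2)\le2\exp(-s^{1/4}). \]
Thus the new events form a $17L^2$-system.

Suppose that $\sigma$ is as in the statement and $E'_\sigma$ does not occur. Then $S_\sigma$ meets the region of an occurring event $E_\tau$ with $s_\tau>r$. Hence $s_\sigma\le s_\tau^{8L}$, the region $R'_\tau$ contains $R_\sigma$, and $E'_\tau$ occurs.
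\end{proof}

\begin{lemma}[Shattering]\label{lem:shatter}
In an $L$-system, join two occurring events if their regions meet. W.h.p., every occurring event has size at most $\log^5n$, and the regions in each connected component cover $\poly(\log n)$ variables.
\end{lemma}
\begin{proof}
The first claim follows from a union bound, so we discard all larger events. Call $\tau$ and $\tau'$ \emph{close} if there is a chain $\tau,\sigma,\sigma',\tau'$, with repetitions allowed, in which consecutive regions meet and all sizes are at most $\max(s_\tau,s_{\tau'})$. At most $(rs_\tau)^{6L}$ events of size at most $r$ are close to $\tau$. For large $s_0$, this gives
\[ \sum_{\tau'\text{ close to }\tau}\Pr[E_{\tau'}]\,s_{\tau'}^{6L}\le\tfrac12\,s_\tau^{6L}. \]
Let $A=\log^{30L}n$. By induction on $i$, summing over the walks $\tau_0,\dots,\tau_i$ in the closeness graph with a fixed start $\tau_0$, we obtain
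\begin{equation}\label{eq:walks}
 \sum\Pr[E_{\tau_1}]\cdots\Pr[E_{\tau_i}]\le2^{-i}A .
\end{equation}

Scan the occurring events by decreasing size, and \emph{select} each one whose region is disjoint from the regions selected so far. Every occurring event meets a selected event of at least its own size. The selected events in one component are therefore connected in the closeness graph. It suffices to bound their number by $\poly(\log n)$.

Events with disjoint regions are independent. By \eqref{eq:walks}, w.h.p.\ there is no path of selected events of length $\ell=\lceil c\log n\rceil$, where $c$ is a large constant.

To pass from paths to components, we use a moment bound in the style of tree-graph inequalities~\cite{AN84}. A \emph{skeleton} consists of a root event and a sequence of $\ell$ paths in the closeness graph. Each path has length between $0$ and $\ell$, starts at an event already in the skeleton, and otherwise consists of new events. All regions in a skeleton must be disjoint. By \eqref{eq:walks}, the expected number of skeletons whose events all occur is at most $\poly(n)\cdot(2A(\ell^2+1))^\ell$.

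A component with $N$ selected events and no path of length $\ell$ gives at least $N^\ell$ such skeletons, since the $\ell$ endpoints can be chosen freely. By Markov's inequality, $N\le4A(\ell^2+1)$ for all components, w.h.p.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:balance}}

Let $p=\delta/66$, $\lambda=p^4$, and $T=\lceil p^{-2}\rceil$. We fix the variables gradually and track the conditional expectation of each $\phi_j$.

\paragraph{Layers and tests.}
For $h\ge0$, \emph{layer} $h$ of $\phi_j$ is $A_{j,h}=\{a:2^{-h-1}<c_{ja}\le2^{-h}\}$. Each nonempty layer defines a \emph{test} $\tau=(j,h)$. Its \emph{scope}, \emph{size}, and \emph{allowance} are
\[ S_\tau=\bigcup_{h'\le h}A_{j,h'},\qquad s_\tau=2^{h/2}+\sum_{h'\le h}2^{(h-h')/2}|A_{j,h'}|,\qquad u_\tau=2^{-h}s_\tau . \]
Clearly $|S_\tau|\le s_\tau$. Since $\sum_h2^{-h}|A_{j,h}|\le2$, the allowances of the tests of one function sum to at most $3/(1-2^{-1/2})\le11$.

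All $c_{ja}$ are at most $\delta^{K/10}$, so all sizes are at least $s_0=\delta^{-K/20}/2$. We choose $K$ so that $s_0\ge\lambda^{-12}$ and $s_0$ exceeds the absolute constants required below. If $a\in S_{(j,h)}$ and $s_{(j,h)}\le r$, then $h\le2\log r$ and $c_{ja}>1/(2r^2)$. So a variable lies in at most $(2r^2)^{10}(2\log r+1)\le r^{21}$ scopes of tests of size at most $r$, for $r\ge s_0$.

Suppose that values are proposed for some unfixed variables. We can reveal them to $\phi_j$ one layer at a time, in order of increasing $h$. The \emph{increment} of test $(j,h)$ is the change in the conditional expectation of $\phi_j$ when layer $h$ is revealed. It depends only on variables in the scope. If the values are drawn at random, Lemma~\ref{lem:mcd}, applied conditionally on the earlier layers, gives
\begin{equation}\label{eq:increment}
 \Pr\big[\,|\text{increment of }\tau|>\lambda u_\tau\big]\le2\exp(-2\lambda^2s_\tau).
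\end{equation}

\paragraph{The algorithm.}
We repeat the following iteration $T$ times, and then fix the remaining variables arbitrarily.
\begin{enumerate}
\item Each unfixed variable becomes \emph{tentative} with probability $p$ and draws a value.
\item The layer of a test $\tau$ is \emph{abnormal} if its number of tentative variables differs from the mean by more than $\lambda s_\tau$. For each function, reveal the tentative values, skipping its abnormal layers. A test \emph{fails} if its layer is abnormal or its increment exceeds $\lambda u_\tau$ in absolute value.
\item Discard the tentative values in the scopes of failed tests, and fix all other tentative values.
\item A test $\tau$ is \emph{alarmed} if it failed, or if more than $\lambda s_\tau$ variables of $S_\tau$ lie in scopes of failed tests. It is \emph{live} if more than $\lambda s_\tau$ variables of $S_\tau$ lie in scopes of alarmed tests. Fix all unfixed variables in the scopes of alarmed tests, so that each live test has increment at most $\lambda u_\tau$ in absolute value.
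\end{enumerate}
Steps 1--3 take $O(1)$ rounds.

\paragraph{Implementing step 4.}
Condition on all previous iterations. The random choices of step 1 form a product space. By Lemma~\ref{lem:mcd} and \eqref{eq:increment}, test $\tau$ fails with probability at most $4\exp(-2\lambda^2s_\tau)\le\exp(-s_\tau^{1/4})$. The failures thus form a $21$-system whose regions are the scopes.

Apply Lemma~\ref{lem:spread} twice. After the first application, the scopes of all alarmed tests are in the damage. After the second, the scope of each live test lies in the region of one occurring event, and its size is polynomially bounded in the size of that event. By Lemma~\ref{lem:shatter}, w.h.p.\ the live tests, joined when their scopes meet, form components of $\poly(\log n)$ tests.

On each component, step 4 is an LLL instance whose bad events satisfy \eqref{eq:increment}. Put $z_\tau=\exp(-\lambda^2s_\tau)\le\exp(-s_\tau^{1/4})$. By \eqref{eq:tail}, these numbers sum to at most $\lambda^2/10$ over the scopes containing any one variable. Hence
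\[ \frac12\,z_\tau\prod_{\sigma:\,S_\sigma\cap S_\tau\neq\emptyset}(1-z_\sigma)\ \ge\ \frac12\exp(-1.2\lambda^2s_\tau)\ \ge\ 2\exp(-2\lambda^2s_\tau). \]
Lemma~\ref{lem:lll} solves all components in parallel in $\poly(\log\log n)$ rounds. Variables in no live scope are set arbitrarily.

\paragraph{Accuracy.}
The change in the conditional expectation of $\phi_j$ in step 3 is at most the sum of the absolute increments in step 2, plus the sum of $c_{ja}$ over the values that were revealed and then discarded. We charge these changes, and the increments of step 4, to the tests of the layers concerned.

Step 4 charges at most $\lambda u_\tau$ to a test $\tau$. This holds by construction if $\tau$ is live. Otherwise, that step fixes at most $\lambda s_\tau$ variables of its layer.

If $\tau$ is not alarmed, step 3 charges it at most $2\lambda u_\tau$. If $\tau$ is alarmed, its layer was either skipped and wholly discarded, or it had at most $(p+\lambda)s_\tau$ tentative variables. The charge is then at most $4pu_\tau$. This happens at most once, since afterwards the whole layer is fixed and incurs no further charges.

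Finally, an iteration in which $\tau$ is not alarmed takes the number $N$ of unfixed variables in its layer to at most $(1-p)N+2\lambda s_\tau$. So at most $(e^{-pT}+2\lambda/p)s_\tau$ of them are fixed arbitrarily at the end. The total charge to $\tau$ is at most
\[ \big(3\lambda T+4p+e^{-pT}+2\lambda/p\big)u_\tau\le6p\,u_\tau . \]
Summing over the tests of $\phi_j$ gives $|\phi_j-\Exp\phi_j|\le66p=\delta$. \qed

\appendix
\section{Concentration Bounds and Cited Algorithms}\label{app:tools}

\begin{lemma}[Bounded differences~\cite{McD89}]\label{lem:mcd}
Let $X$ be a function of independent variables such that changing variable $a$ changes $X$ by at most $c_a$. Then $\Pr[|X-\Exp X|\ge t]\le2\exp(-2t^2/\sum_ac_a^2)$ for all $t>0$.
\end{lemma}

\begin{lemma}[\cite{HKNT22}]\label{lem:dlc}
On graphs with at most $n$ nodes, \DLC{} can be solved w.h.p.\ in $O(\log^3\log n)$ rounds of \LOCAL. If all degrees are at least $\log^7n$, then $O(\log^*n)$ rounds suffice.
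\end{lemma}

\begin{lemma}[\cite{MT10,GHK18,RG20}]\label{lem:lll}
Consider at most $N$ events determined by independent variables with finite ranges. Write $B\sim B'$ if two distinct events share a variable. Suppose that there are $z_B\in(0,1/2]$ such that $\Pr[B]\le\frac12z_B\prod_{B'\sim B}(1-z_{B'})$ for every $B$. Given $N$ and $O(\log n)$-bit identifiers, an assignment avoiding all events can be found deterministically in $\poly(\log N)\cdot\log^*n$ rounds on the dependency graph.
\end{lemma}

This is the parallel Moser--Tardos algorithm, derandomized by the theorem of~\cite{GHK18,RG20}. That theorem turns a polylogarithmic-time randomized algorithm for a locally checkable problem into a polylogarithmic-time deterministic one. The factor $\log^*n$ pays for replacing the identifiers by an $O(N^2)$-coloring~\cite{Lin92} of a $\poly(\log N)$-th power of the dependency graph.

\end{document}
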